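# Competing with the Optimal Multi-Start Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-start strategy watches the runs of a local search algorithm and decides which of them to continue. When the distribution of the runs is known, the optimal strategy is a Gittins index rule. Let $T$ be the expected number of steps it needs to reach a given target. We determine, up to logarithmic factors, how many steps are needed when the distribution is unknown and runs are judged by a score, such as the best value found so far. The answer depends on the factor $C$ by which the score can misjudge the index. It is $\Theta(T\log T)$ for $C=1$, it is $T e^{\sqrt{2\ln C\ln T}}$ for every fixed $C>1$, and it grows along an explicit curve to $T^2$, which it reaches at $C=\sqrt T$. A single parameter-free strategy attains all these bounds, for all targets at once. The guarantees are non-asymptotic and assume neither a convergence rate nor a Markov property. We also show that ranking runs by their exact probability of success is much less useful: the optimal rate is then $\Theta(T^{3/2})$.

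## 1. Introduction

Most runs of a local search algorithm on a hard problem lead nowhere, so the efficiency of the search depends on abandoning them early. If a run reveals nothing until it succeeds, the problem is well understood. The best strategy restarts at a fixed cutoff, and a universal schedule loses only a logarithmic factor against it (Luby, Sinclair, & Zuckerman, 1993). Local search algorithms, however, report their progress at every step, and a strategy that uses these reports can be much faster than any fixed cutoff.

György and Kocsis (2011) proposed such a strategy, MetaMax. They proved an asymptotic quadratic bound on its overhead and observed a logarithmic overhead in experiments. They left open which of the two reflects the truth, and they asked for a finite-sample analysis. Streeter (2019) identified the optimal strategy for a *known* distribution of runs. He found it to be far ahead of the available model-free methods in experiments, and left open how much of this advantage can be had without the distribution.

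In this paper we take that optimal strategy as the benchmark. It gives each run a *price*, the least expected number of further steps per success, and continues a run as long as its price is at most the price $T$ of a new run. Without the distribution, prices cannot be computed, and we must rely on a score. We say that the score has *distortion* at most $C$ if, among runs of equal age, a run that scores at least as high as another is at most $C$ times as expensive. We prove that the minimax expected number of steps is, up to logarithmic factors,

$$\Lambda(T,C)=T\cdot\inf_{K=0,1,2,\dots}\Big(T\,C^{K(K+3)/2}\Big)^{1/(K+1)}. \tag{1}$$

| Distortion | Minimax number of steps |
|---|---|
| $C=1$ | $\Theta(T\log T)$ |
| fixed $C>1$ | $\widetilde\Theta\big(T\,e^{\sqrt{2\ln C\,\ln T}}\big)$ |
| $C=T^\gamma$, $\gamma>0$ | $\widetilde\Theta(T^{1+\omega})$, where $\omega=\min_K\frac{1+\gamma K(K+3)/2}{K+1}$ |
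| $C\ge\sqrt T$ | $\widetilde\Theta(T^2)$ |

Here $\widetilde\Theta$ hides powers of $\log T$. The logarithmic and the quadratic overhead are thus the two ends of one curve. When the score ranks runs correctly, competing with *every* adaptive strategy costs the same logarithmic factor as competing with fixed cutoffs. Any constant distortion, however, already rules out a polylogarithmic overhead.

Section 2 reviews earlier work, and Section 3 defines the problem. The new strategy is described and analyzed in Section 4. Section 5 contains the matching lower bounds and a discussion of the results, and Section 6 concludes.

## 2. Related Work

Luby et al. (1993) proved matching logarithmic upper and lower bounds on the overhead of restarts without feedback. Scaman (2023) refined their guarantees. Restart policies that use observations were studied by Kautz, Horvitz, Ruan, Gomes, and Selman (2002).

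The closest work to ours is that of Streeter (2019). He showed that, for a known distribution, it is optimal to repeat the stopping rule with the best ratio of success probability to cost. This is an instance of the index theorem of Gittins (1979). Our price is the reciprocal of that index, and the potential function in Lemma 1 comes from the fair-charge view of Weber (1992) and Dumitriu, Tetali, and Winkler (2003). The sensitivity of index policies to errors has been studied in other models by Glazebrook (1982) and by Moseley, Newman, Pruhs, and Zhou (2025).

Among model-free methods, Successive Halving (Karnin, Koren, & Somekh, 2013; Jamieson & Talwalkar, 2016) and Hyperband (Li, Jamieson, DeSalvo, Rostamizadeh, & Talwalkar, 2018) keep the best fraction of the runs at geometrically spaced ages. Their guarantees for learning curves, like those of MetaMax, are stated in terms of a convergence rate rather than the optimal adaptive strategy. Sharper results are known when a run is a sequence of independent samples from a bandit arm (Carpentier & Valko, 2015; Zhao, Stephens, Szepesvári, & Jun, 2023; Gong & Sellke, 2023).

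Our strategy borrows geometric blocks from Successive Halving, thresholds computed from earlier runs from the median stopping rule (Golovin et al., 2017), and heavy-tailed run lengths from Luby et al. To our knowledge, the way these are combined, the comparison with the optimal adaptive strategy for general runs, and the trade-off (1) are new.

## 3. Preliminaries

A run of the local search algorithm produces one observation per step, in a standard Borel space. Its *history* $v_n$ at *age* $n$ is the list of its first $n$ observations, and $v_0=\varnothing$. The next observation may depend on the whole history through an arbitrary transition kernel. Different runs are independent and identically distributed. Each history has an observable real *score* $Y(v)$. The standard choice is the best value of the objective $f$ found by the run, but any statistic or learned prediction may be used.

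A *target* is a set of nonempty histories, for example those that have found a value of at least $f^*-\varepsilon$. Let $H$ be the first age at which the run is in the target. The history $v_n$ is *open* if $n<H$. The kernel, the score and the target together form a *problem*. At each time, a multi-start strategy advances one run, new or old, by one step. We write $\sigma$ for the total number of steps until some run reaches the target. Throughout, $\log$ is to base 2.

For an open history $v$, consider stopping rules $\tau$ that take at least one and at most boundedly many further steps, and that stop on success. Let $c_v(\tau)$ be the expected number of further steps and $s_v(\tau)$ the probability of success. The *price* of $v$ and the *optimum* of the problem are

$$R(v)=\inf_\tau\frac{c_v(\tau)}{s_v(\tau)}\in[1,\infty],\qquad T=R(\varnothing).$$

We assume $T<\infty$, and write $G_r$ for the set of open histories of price at most $r$. The following lemma collects what we need from optimal stopping. Part (c) is due to Streeter (2019). A proof is given in Appendix A.

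**Lemma 1** *For each $0<r<\infty$ there is a function $U_r$ from histories to $[0,r]$, non-decreasing in $r$, with the following properties.*

*(a) $\mathbb E[U_r(v_{n+1})\mid v_n]\ge U_r(v_n)+\mathbb I\{v_n\in G_r\}$.*

*(b) Let $F_{n,r}$ be the event that $H\le n+\lceil r\rceil$ and $v_i\in G_r$ for all $n\le i<H$. Then $\mathbb P(F_{n,r}\mid v_n)\ge U_r(v_n)/r$.*

*Furthermore, (c) $T$ is the infimum of $\mathbb E\sigma$ over all multi-start strategies, including those that know the problem.*

A problem has *distortion at most* $C\ge1$ if $Y(u)\ge Y(v)$ implies $R(u)\le C\,R(v)$ for all open histories $u,v$ of equal age. Our upper bound holds under a more flexible condition, which allows an arbitrary error profile and some exceptions.

**Definition 2** *A non-decreasing sequence $\mathbf r=(r_0,r_1,\dots)$ in $[T,\infty]$ with $r_0<\infty$ is a* ladder *for the problem if there is a set $\mathcal E$ of histories, with $\mathbb P(v_n\in\mathcal E)\le\frac1{32(n+1)}$ for all $n$, such that*

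$$Y(u)\ge Y(v)\ \text{ and }\ R(v)\le r_k\quad\Longrightarrow\quad R(u)\le r_{k+1} \tag{2}$$

*for all $k$ and all open histories $u\notin\mathcal E$ and $v$ of equal age. For any non-decreasing sequence in $[1,\infty]$, put*

$$\Lambda_K(\mathbf r)=\Big(r_K\prod_{k=0}^K r_k\Big)^{1/(K+1)},\qquad \Lambda(\mathbf r)=\inf_{K\ge0}\Lambda_K(\mathbf r).$$

Note that $r_0\le\Lambda(\mathbf r)\le r_0^2$. Every problem has the ladder $(T,\infty,\infty,\dots)$. A problem with optimum at most $T$ and distortion at most $C$ has the ladder $r_k=C^kT$, for which $\Lambda(\mathbf r)$ equals (1).

## 4. A Universal Multi-Start Strategy

Two difficulties arise if one simply keeps the best runs at a few checkpoints. First, a good run can be displaced by runs that are attractive only briefly, at the checkpoint. We therefore let all ages in a block vote, so that a good run loses only if many other runs stay attractive for a long time. Second, the work spent on those other runs pays off only if they survive until their own progress becomes visible. We therefore also give every run, after every block, a lottery ticket for a random number of further blocks.

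Let $a_j=2^j-1$. Block $j$ is the set of ages $B_j=\{a_j,\dots,a_{j+1}-1\}$. *Executing* block $j$ means taking the $2^j$ steps from age $a_j$ to age $a_{j+1}$. The resulting strategy, Ballot, is shown in Figure 1. It only compares scores at equal ages, never resumes an abandoned run, and does not use the target.

> **Ballot: a multi-start strategy with votes and lotteries.**
>
> **Rule for one run.** Execute block 0. After executing block $j$:
>
> (a) The run is *elected* if $Y(v_n)>\theta_n$ for at least half of the ages $n\in B_j$.
>
> (b) Draw an independent ticket $D_j\in\{0,1,\dots\}$ with $\mathbb P(D_j\ge d)=\dfrac{2^{-d}}{2d(d+1)}$ for $d\ge1$.
>
> (c) Execute block $j+1$ if the run is elected, or if $i+D_i\ge j+1$ for some $i\le j$. Otherwise abandon the run.
>
> **For each epoch** $L=1,2,\dots$
>
> 1. *Calibration.* For $j=0,\dots,L-1$, let $m_j=24(L-j)$ and $N_j=8\cdot2^jm_j$. Apply the rule to $N_j$ new runs, stopping after block $j$ at the latest. For each $n\in B_j$, set $\theta_n$ to the $m_j$th largest of their scores at age $n$, where a run that did not execute block $j$ counts as $-\infty$.
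> 2. *Search.* Apply the rule to $2^L$ new runs, stopping after block $L$ at the latest.

Figure 1: The Ballot strategy.

### 4.1 Analysis

Lemma 3 bounds the cost of an epoch and the error of its thresholds. Lemma 4 shows that if a good run can lose the vote in some block, then much useful work is done in that block. Lemma 5 converts useful work into successes. Theorem 6 follows by applying the last two lemmas alternately along a ladder.

Fix a problem. Scores observed after a success do not affect $\sigma$, so in the analysis we set them to $-\infty$ and let the strategy go on forever. We regard the observations and tickets of each run as drawn in advance.

Fix an epoch $L$. For a new run, let $A_j$ be the event that it executes block $j$. For $n\in B_j$, put $Z_n=Y(v_n)$ on $A_j$ and $Z_n=-\infty$ otherwise. The law of $Z_n$ depends only on the thresholds of earlier blocks. An age $n\in B_j$ is *accurate* if, given the thresholds,

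$$\mathbb P(Z_n\ge\theta_n)\ge 2^{-j}/16 .$$

The epoch is *well calibrated* if in every block $j<L$ at most a quarter of the ages are inaccurate.

**Lemma 3** *Epoch $L$ takes at most $385(L+1)2^L$ steps in expectation, and it is well calibrated with probability at least $7/8$.*

**Proof** Let $n\in B_j$ with $j<L$. Given the earlier thresholds, $\theta_n$ is the $m_j$th largest of $N_j$ independent copies of $Z_n$. By exchangeability, a further copy strictly exceeds $\theta_n$ with probability at most $m_j/(N_j+1)\le2^{-j}/8$. By Markov's inequality, a new run therefore executes block $j$ and is elected with probability at most $2^{-j}/4$.

Put $x_j=2^j\,\mathbb P(A_j)$, where the probability includes the randomness of the thresholds. Then $x_0=1$, and step (c) gives

$$x_{j+1}\le\frac12+\sum_{d=1}^{j+1}\frac{x_{j+1-d}}{2d(d+1)} .$$

Since $\sum_{d\ge1}\frac1{2d(d+1)}=\frac12$, induction yields $x_j\le1$. Each run, including each calibration run, thus costs at most $L+1$ steps in expectation. The number of runs is $2^L+192\sum_{j<L}2^j(L-j)\le385\cdot2^L$.

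For the second claim, condition on the thresholds of the blocks before $j$. Let $p=2^{-j}/16$ and $I=\{z:\mathbb P(Z_n\ge z)<p\}$. This set is an upper interval, and $\mathbb P(Z_n\in I)\le p$. If $n$ is inaccurate, then $\theta_n\in I$, so the number $X$ of calibration values in $I$ is at least $m_j$. The variable $X$ is binomial with mean at most $m_j/2$, and hence

$$\mathbb P(X\ge m_j)\le2^{-m_j}\,\mathbb E\,2^X\le 2^{-m_j}e^{m_j/2}\le e^{-m_j/6}.$$

By Markov's inequality, more than a quarter of $B_j$ is inaccurate with probability at most $4e^{-4(L-j)}$. The sum of these bounds over $j<L$ is less than $1/8$. □

In the next two lemmas we fix the thresholds of a well-calibrated epoch, and probabilities refer to one run of its search phase. Let $s$ be the probability that this run reaches the target before it is stopped. We call a block $j<L$

- *$r$-safe* if, for at least half of the ages $n\in B_j$, every history of age $n$ in $G_r$ has score greater than $\theta_n$;
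- *$r$-rich* if $\mathbb E\big[\mathbb I_{A_j}\,U_r(v_{a_{j+1}})\big]\ge1/128$.

A run that stays in $G_r$ throughout an $r$-safe block is elected in that block. An $r$-rich block is also $r'$-rich for every finite $r'\ge r$.

**Lemma 4** *Let $\mathbf r$ be a ladder with $r_{k+1}<\infty$. If a block $j<L$ is not $r_k$-safe, then it is $r_{k+1}$-rich.*

**Proof** For more than half of the ages $n\in B_j$ there is a history $v\in G_{r_k}$ of age $n$ with $Y(v)\le\theta_n$. At least $2^j/4$ of these ages are accurate. Fix one of them.

Since $\theta_n\ge Y(v)>-\infty$, a run with $Z_n\ge\theta_n$ executes block $j$, is open at age $n$, and scores at least as high as $v$. By (2), its history lies in $G_{r_{k+1}}$ or in $\mathcal E$. As $n+1\ge2^j$, we obtain

$$\mathbb P\big(A_j,\ v_n\in G_{r_{k+1}}\big)\ge\frac{2^{-j}}{16}-\frac{2^{-j}}{32}=\frac{2^{-j}}{32}.$$

The event $A_j$ is determined by $v_{a_j}$ and by tickets that are independent of the observations. We may therefore sum Lemma 1(a) over $B_j$ on this event, which gives

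$$\mathbb E\big[\mathbb I_{A_j}U_{r_{k+1}}(v_{a_{j+1}})\big]\ge\sum_{n\in B_j}\mathbb P\big(A_j,\ v_n\in G_{r_{k+1}}\big)\ge\frac1{128}.\qquad\square$$

**Lemma 5** *Suppose that block $i$ is $r$-rich and $2^i\le r<2^L$. Let $i'$ be the last block with $i<i'\le\lfloor\log r\rfloor$ that is not $r$-safe, or let $i'=i$ if there is none. Then, with $d=i'-i$,*

$$s\ge\frac1{512\,(d+1)(d+2)\,2^d\,r}.$$

**Proof** Let $b=\lfloor\log r\rfloor$, so that $b+1\le L$ and $a_{i+1}+\lceil r\rceil\le a_{b+2}$. Consider the event

$$A_i\cap\{D_i\ge d+1\}\cap F_{a_{i+1},\,r}.$$

On this event the ticket carries the run through block $i'+1$. The run stays in $G_r$ from age $a_{i+1}$ until it succeeds. It is therefore elected in each of the $r$-safe blocks $i'+1,\dots,b$ that it completes without success. Thus it either succeeds earlier or executes block $b+1$, and in the latter case it succeeds because $H\le a_{b+2}$.

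The ticket $D_i$ is independent of the other two events. By Lemma 1(b) and richness,

$$s\ge\frac{2^{-d-1}}{2(d+1)(d+2)}\cdot\frac1{128\,r}.\qquad\square$$

**Theorem 6** *There is an absolute constant $c$ such that, for every problem and every ladder $\mathbf r$ for it,* Ballot *satisfies*

$$\mathbb E\sigma\le c\,\Lambda\,\log^2\!\Big(\frac{2\Lambda}{r_0}\Big)\log(2r_0),\qquad\text{where }\Lambda=\Lambda(\mathbf r).$$

**Proof** Let $K$ be the smallest index with $\Lambda_K\le2\Lambda$. We claim that $r_K\le2\Lambda$. For $K=0$ this follows from $r_0\le\Lambda$. For $K\ge1$ it follows from

$$(2\Lambda)^{K+1}\ge\Lambda_K^{K+1}=\Lambda_{K-1}^K\,\frac{r_K^2}{r_{K-1}}\ge(2\Lambda)^Kr_K .$$

Consider a well-calibrated epoch with $2^L>2\Lambda$. We construct blocks $0=j_0\le j_1\le\dots\le j_{K+1}$ such that, for each $k\le K$, block $j_k$ is $r_k$-rich and $2^{j_k}\le r_k$.

Block 0 is $r_0$-rich by Lemma 1(a), since $\varnothing\in G_{r_0}$. Given $j_k$, apply Lemma 5 with $i=j_k$ and $r=r_k$, and set $j_{k+1}=i'$. Then $2^{j_{k+1}}\le r_k$. If $k<K$, block $j_{k+1}$ is $r_{k+1}$-rich, either because it equals $j_k$ or by Lemma 4. This completes the construction.

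With $d_k=j_{k+1}-j_k$, the following product telescopes:

$$\prod_{k=0}^K2^{d_k}r_k=2^{j_{K+1}}\prod_{k=0}^Kr_k\le r_K\prod_{k=0}^Kr_k\le(2\Lambda)^{K+1}.$$

Hence some $k\le K$ has $2^{d_k}r_k\le2\Lambda$, and in particular $d_k\le\log(2\Lambda/r_0)$. For this $k$, Lemma 5 gives

$$s\ge1/Q,\qquad Q=1024\,\Lambda\log^2(8\Lambda/r_0).$$

Let $L_0=\lceil\log(3Q)\rceil$. By Lemma 3, an epoch $L\ge L_0$ fails to reach the target with probability at most $1/8+e^{-3}<1/4$. The epochs are independent, so

$$\mathbb E\sigma\le\sum_{L\ge1}385(L+1)\,2^L\,4^{-\max\{L-L_0,\,0\}}=O(Q\log Q).$$

Finally, $\log Q=O(\log 2r_0)$ because $\Lambda\le r_0^2$. □

### 4.2 Logarithmic Overhead

For a constant ladder $\Lambda=r_0$, and Theorem 6 takes its strongest form. The histories in $G_T$ are those at which continuing is at least as good as restarting. Case (i) below therefore says that the overhead is logarithmic whenever the optimal decision is a threshold on the score, however the threshold depends on the age.

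**Corollary 7** Ballot *satisfies $\mathbb E\sigma=O(T\log 2T)$ in each of the following cases.*

*(i) At each age, the histories in $G_T$ score strictly higher than all other open histories.*

*(ii) The distortion is 1.*

*(iii) The law of $Y(v_{n+1})$ given $v_n$ depends only on $n$ and $Y(v_n)$ and is stochastically non-decreasing in $Y(v_n)$, and the target has the form $\{Y(v_n)\ge y_n\}$.*

**Proof** In cases (i) and (ii), $(T,T,\dots)$ is a ladder. In case (iii), backward induction in equation (4) of Appendix A shows that, at each age, $W_r(v)$ is a non-decreasing function of $Y(v)$. Since $R(v)\le r$ exactly when $W_r(v)\ge0$, the distortion is 1. □

**Remark 8** The set $\mathcal E$ accommodates runs that are trapped at a high local optimum, which have a high score and an infinite price. Fix levels $\gamma_1,\dots,\gamma_h$, for example $\gamma_n=f^*-g(n)$ for a convergence rate $g$. Count a success only if it occurs by age $h$ and the score at each earlier age $n\ge1$ was at least $\gamma_n$. Let $p>0$ be the probability of this event.

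Take an integer $m\ge1$ with $m\ge64n\,\mathbb P(Y(v_n)\ge\gamma_n)$ for $1\le n<h$, and treat $m$ steps as one. Let $\mathcal E$ consist of the histories of new age $i\ge1$ with $im<h$ and score at least $\gamma_{im}$. At age $i$ these have probability at most $1/(64i)$, and they include every history that scores as high as an open history of finite price. The constant sequence equal to the new optimum is therefore a ladder. Continuing while in $\mathcal E$ shows that this optimum is $O(\log(2h)/p)$.

Hence Ballot needs $O\big((m/p)\log^2(2h/p)\big)$ original steps. Interleaving the choices $m=2^l$, with time shares proportional to $(l+1)^{-2}$, removes the need to know $m$ at a further cost of $O(\log^2 2m)$. Guarantees of the convergence-rate type are thus, up to logarithmic factors, a special case of Theorem 6.

**Remark 9** MetaMax does not satisfy Corollary 7. Suppose that a run hits the target in its first step with probability $1/T$, and otherwise reports the values $y_n=(1-3^{-n})/2$ and never succeeds. The optimum is $T$ and the distortion is 1.

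György and Kocsis (2011) use the exploration function $h(n)=e^{-n/\sqrt t}$, where $t$ is the number of steps taken so far. For $t\ge1$ the ratios $(y_{n+1}-y_n)/(h(n)-h(n+1))$ are strictly decreasing in $n$. Every run is therefore a corner of the convex hull from which MetaMax selects, and round $k$ takes $k$ steps. One run is started per round, so $\mathbb E\sigma\ge T(T-1)$.

## 5. Lower Bounds

The bounds in this section hold for all strategies. A strategy may randomize, resume runs, use the numerical values of the scores, and know the target and all parameters in the statements. It sees the same observations as the optimal strategy.

### 5.1 Optimality of the Trade-Off

The construction mirrors the proof of Theorem 6. Good runs arise at a rate that decreases with age, and each generation of good runs is hidden among the slightly worse runs of the next stage.

Let $\boldsymbol\ell=(\ell_0,\ell_1,\dots)$ be a sequence of reals increasing to infinity, and let $0<\eta\le1$ with $\eta\ell_0\ge1$. Write $\lambda=\Lambda(\boldsymbol\ell)$, and let $K$ be the first index with $\ell_K>\lambda/2$. Define $n_0=1$ and $n_{k+1}=n_k\lambda/\ell_k$. The definitions of $K$ and $\Lambda$ give

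$$2n_k\le n_{k+1}=\frac{\lambda^{k+1}}{\ell_0\cdots\ell_k}\le\ell_k\qquad(k<K). \tag{3}$$

The *stage* of an age $n$ is the number of indices $k<K$ with $n_k\le n$. A run starts as *ordinary*. When an ordinary run takes a step from an age of stage $k$, it acquires *type* $k$ with probability $1/(\eta\ell_k)$, and it keeps this type. A run of type $k$ succeeds in each later step with probability $1/\ell_k$. It is *exposed* at all ages of stage at least $k+2$.

The observations are the scores, defined from a permutation $\pi$ of $\{1,\dots,2M\}$. A successful run scores 1. An open run of age $n\ge1$ scores $1-1/(n+\varphi)$, where

- $\varphi=\pi(J)/(4M)$ if the run is ordinary,
- $\varphi=\pi(M+J)/(4M)$ if it has a type but is not exposed,
- $\varphi=1/2+1/(k+3)$ if it is exposed and has type $k$.

Here $J$ is uniform on $\{1,\dots,M\}$ and is drawn afresh in each step. Scores increase along a run, so they can be read as best values found so far. Anyone who knows $\pi$ can read the type from the history.

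A run of type $k$ has price exactly $\ell_k$. An ordinary run in stage $k$ has price at least $\ell_k$, since none of its later steps succeeds with probability above $1/\ell_k$. Its price is at most $(1+\eta)\ell_k$, as is seen by taking one step and continuing only if a type is acquired. Writing $\ell_{-1}=\ell_0$, we obtain the following property.

**(P)** The optimum is at most $(1+\eta)\ell_0$. If $u,v$ are open histories of the same age in stage $k$ and $Y(u)\ge Y(v)$, then either $R(u)\le R(v)$, or both prices lie in $[\ell_{k-1},(1+\eta)\ell_k]$.

**Lemma 10** *For every strategy there are $M$ and $\pi$ such that $\mathbb E\sigma\ge\eta\lambda/80$.*

**Proof** Let $S=\eta\lambda$, and let $H'$ be the first age at which a run is exposed or successful. We first show that $\mathbb P(H'\le n)\le10n/S$.

For $k<K$, a run acquires type $k$ with probability at most $\lceil n_k\rceil/(\eta\ell_k)\le2n_{k+1}/S$. If $n<n_{k+1}$, such a run is not exposed by age $n$, and by (3) it succeeds by then with probability at most $n/\ell_k\le n/n_{k+1}$. Type $k$ therefore contributes at most $2\min\{n,n_{k+1}\}/S$ to $\mathbb P(H'\le n)$. It contributes nothing if $n\le n_{k-1}$, where $n_{-1}=0$.

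By (3), the types $k<K$ with $n_{k+1}\le n$ contribute at most $4n/S$ in total. At most two types satisfy $n_{k-1}<n<n_{k+1}$, and they contribute at most $4n/S$. Type $K$ contributes at most $n/\ell_K\le2n/S$. This proves the claim.

Now let $t=\lfloor S/40\rfloor$ and $M=2t^2+1$, and choose $\pi$ uniformly at random. With probability at least $3/4$, the variables $J$ of the first $t$ steps are distinct. In that case $\pi$ is evaluated at distinct arguments. Its values can then be generated as a uniformly random sequence of distinct symbols, independent of the types and success ages of all runs.

Consider an auxiliary experiment in which the strategy receives unexposed scores built from these symbols for $t$ steps. Let $t_i$ be the number of steps it gives to run $i$. The $t_i$ are independent of the ages $H'_i$. When the $J$ are distinct, the real and auxiliary experiments agree until the first exposure or success. Therefore

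$$\mathbb P(\sigma\le t)\le\frac14+\sum_i\mathbb P(H_i'\le t_i)\le\frac14+\frac{10t}S\le\frac12 .$$

The same bound holds for some fixed $\pi$, and then $\mathbb E\sigma\ge(t+1)/2\ge S/80$. □

**Theorem 11** *Fix any multi-start strategy.*

*(a) For every real sequence $\mathbf r$ with $r_0\ge2$ and $r_{k+1}\ge3r_k$, there is a problem with ladder $\mathbf r$ on which $\mathbb E\sigma\ge\Lambda(\mathbf r)/320$.*

*(b) For all $T\ge8$ and $C\ge1$, there is a problem with optimum at most $T$ and distortion at most $C$ on which*

$$\mathbb E\sigma\ge\max\Big\{\frac{T\log T}8,\ \frac{\Lambda(T,C)}{2400\lceil\log T\rceil}\Big\}.$$

**Proof** (a) Take $\eta=1$ and $\ell_k=r_k/2$, so that $\Lambda(\boldsymbol\ell)\ge\Lambda(\mathbf r)/4$. By (P), the optimum is at most $r_0$, and (2) needs checking only when both prices lie in $[\ell_{k-1},r_k]$. For $k\ge2$ we have $\ell_{k-1}>r_{k-2}$. So in every stage $k$, the inequality $R(v)\le r_i$ forces $i\ge k-1$, and then $R(u)\le r_k\le r_{i+1}$. Thus $\mathbf r$ is a ladder, and Lemma 10 applies.

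(b) The first term is the bound of Luby et al. (1993), which we prove here for strategies that may resume runs. For $0\le j\le\lfloor\log T\rfloor$, let a run of problem $j$ succeed at age $2^j$ with probability $2^j/T$, and otherwise never. All observations before a success are equal. Each of these problems has optimum $T$ and distortion 1.

Until it sees a success, the strategy acts identically on all of them. A run given $n$ steps contributes at most $\sum_{2^j\le n}2^j/T\le2n/T$ to the sum over $j$ of the success probabilities. With $t=\lfloor T\log T/4\rfloor$, some problem therefore has $\mathbb P(\sigma\le t)\le1/2$. This gives the first term.

For the second term, let $q=\lceil\log T\rceil$, $\eta=1/q$ and $r_k=C^kT$. Taking $K=q-2$ in (1) gives

$$\Lambda(T,C)\le T\,(T/C)^{1/(q-1)}\,C^{q/2}\le4T\,C^{q/2}.$$

If $C\le1+\eta$, this is less than $7T$, and the first term is the larger one.

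Otherwise let $\ell_k=\frac T2\big(\frac C{1+\eta}\big)^k$, and note that $\eta\ell_0\ge1$ for $T\ge8$. By (P), the optimum is at most $T$ and the distortion is at most $C$. For $k\le q$ we have $\ell_k\ge r_k/(2e)$, so $\Lambda_K(\boldsymbol\ell)\ge\Lambda(T,C)/(2e)^2$ whenever $K\le q$. For $K>q$, the quantity $\Lambda_K(\boldsymbol\ell)$ is at least the geometric mean of $\ell_0,\dots,\ell_q$, which is at least $TC^{q/2}/(2e)\ge\Lambda(T,C)/(8e)$. Hence $\Lambda(\boldsymbol\ell)\ge\Lambda(T,C)/30$, and Lemma 10 completes the proof. □

Theorems 6 and 11 together give the result announced in the introduction.

**Corollary 12** *For $T\ge8$ and $C\ge1$, the minimax value of $\mathbb E\sigma$ over the problems with optimum at most $T$ and distortion at most $C$ is $\Lambda(T,C)$, up to a factor $O(\log^3T)$ in either direction. For $C=1$ it is $\Theta(T\log T)$.* Ballot *attains the upper bounds without knowing $T$ or $C$.*

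To obtain the table in Section 1, put $x=K+1$ in (1):

$$\ln\frac{\Lambda(T,C)}T=\inf_{x=1,2,\dots}\Big\{\frac{\ln(T/C)}x+\frac{x+1}2\ln C\Big\}.$$

For fixed $C>1$ this equals $\sqrt{2\ln C\ln T}+O(1)$ as $T\to\infty$. The choice $x=1$, which gives $\Lambda=T^2$, is optimal exactly when $C\ge\sqrt T$.

### 5.2 Ranking by the Probability of Success

Learning-curve predictors usually estimate the final outcome of a run rather than its price. Suppose that success can occur only at a known age $h\ge3$, so that $T\ge h$. We say that the score *ranks by probability* if, among open histories of equal age, $Y(u)\ge Y(v)$ implies $\mathbb P(H=h\mid u)\ge\mathbb P(H=h\mid v)$. The next theorem shows that the minimax rate for such scores is $\Theta(T^{3/2})$.

**Theorem 13** *If the score ranks by probability, then a strategy that knows only $h$ achieves $\mathbb E\sigma\le4\lceil\sqrt h\rceil\,T$. Conversely, for every integer $a\ge2$ and every strategy, there is such a problem with $h=a^2$, $T\le3a^2$ and $\mathbb E\sigma\ge a^3/16$.*

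**Proof** Let $a=\lceil\sqrt h\rceil$. Repeatedly bring $a$ new runs to age $a$ and finish the one with the highest score. Each repetition costs at most $2a^2$ steps.

Consider any stopping rule with cost $c$ and success probability $s>0$. Let $p$ be the probability that it reaches age $a$, so that $c\ge\max\{1,ap\}$. Our choice is at least as likely to succeed as the first of the $a$ runs that this rule would bring to age $a$. A repetition thus succeeds with probability at least

$$\big(1-(1-p)^a\big)\frac sp\ge(1-e^{-1})\,s\min\{a,1/p\}\ge(1-e^{-1})\frac{as}c .$$

Letting $c/s$ tend to $T$ proves the upper bound.

For the lower bound, let a run be *marked* with probability $1/a$ and, independently, a *winner* with probability $1/a$. Winners succeed at age $a^2$, and other runs never succeed. The mark is encoded in the first score through a permutation $\pi$, as in Section 5.1. At age $a$ a marked run reveals whether it is a winner, and from then on it scores above or below all unresolved runs accordingly. No other information is revealed before age $a^2$. All unresolved runs have success probability $1/a$, so the score ranks by probability.

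Continuing only marked runs, and then only winners, costs at most 3 steps per run in expectation and succeeds with probability $a^{-2}$. Hence $T\le3a^2$.

Let $t=\lfloor a^3/8\rfloor$ and choose $\pi$ at random. As in Lemma 10, we may make the first scores independent of the marks, at a cost of $1/4$ in probability. Within $t$ steps, at most $t/a$ runs reach age $a$, and each is a marked winner with conditional probability $a^{-2}$. At most $t/a^2$ unmarked runs are finished, and each wins with conditional probability $1/a$. Thus $\mathbb P(\sigma\le t)\le1/4+2t/a^3\le1/2$, and $\mathbb E\sigma\ge a^3/16$ for some $\pi$. □

### 5.3 Discussion of the Results

Corollary 12 and Theorem 13 indicate what a predictor for early stopping should estimate. A score that ranks prices within a factor $T^{o(1)}$ yields $T^{1+o(1)}$ steps. A perfect ranking by the probability of success may still require order $T^{3/2}$.

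The loss caused by distortion is not an artifact of using only comparisons. In the construction for Theorem 11(b), the number $\ell_{k-1}$ approximates the price of every unexposed run in stage $k$ within a factor $C$, and it depends only on the age. Lemma 10 therefore remains valid when the strategy is also given such numerical estimates of the Gittins index.

The results have limitations. For $C>1$, a polylogarithmic gap remains between the upper and lower bounds. The lower bounds are minimax statements, and a particular problem may be much easier. The raw objective value can have infinite distortion, in which case one needs a better score or the exceptional set used in Remark 8. Finally, the constants in Ballot were chosen to keep the proofs short, and we have not tested the strategy experimentally.

## 6. Conclusions

We have characterized, up to logarithmic factors, the cost of running a multi-start search without knowing the distribution of its runs. One parameter-free strategy is within a logarithmic factor of the optimal adaptive strategy whenever the optimal decision is a threshold on the score. As the score becomes less reliable, its cost rises to quadratic at essentially the best possible rate. It remains open to find the exact logarithmic factors for $C>1$, and to develop a similar theory for strategies that may start new runs from states visited by earlier ones.

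## Appendix A. Proof of Lemma 1

For open $v$, let $W_r(v)=\sup_\tau\{r\,s_v(\tau)-c_v(\tau)\}$ and $U_r(v)=\max\{0,W_r(v)\}$. For all other histories let $U_r(v)=r$. Then $U_r$ takes values in $[0,r]$ and is non-decreasing in $r$. Backward induction over rules with at most $k$ steps, followed by monotone convergence as $k\to\infty$, shows that these functions are measurable and that, for open $v_n$,

$$W_r(v_n)=\mathbb E[U_r(v_{n+1})\mid v_n]-1. \tag{4}$$

Since $c_v(\tau)\ge1$, the inequality $rs_v-c_v\ge-\varepsilon$ with $0<\varepsilon<1$ implies $c_v/s_v\le r/(1-\varepsilon)$. Since $s_v(\tau)\le1$, the inequality $c_v/s_v\le r+\varepsilon$ implies $rs_v-c_v\ge-\varepsilon$. Hence $R(v)\le r$ if and only if $W_r(v)\ge0$.

(a) On $G_r$ we have $U_r=W_r$, so (4) gives the claim with equality. On the other open histories $U_r=0$, and after a success $U_r$ is constant.

(b) The claim is trivial unless $v_n\in G_r$. In that case let $\nu$ be the number of steps until the run leaves $G_r$, and let $\nu'=\min\{\nu,\lceil r\rceil\}$. When the run leaves $G_r$, the value of $U_r$ is $r$ if it has succeeded and 0 otherwise. Conditionally on $v_n$, optional stopping gives

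$$U_r(v_n)+\mathbb E\nu'=\mathbb E\,U_r(v_{n+\nu'})\le r\,\mathbb P(F_{n,r})+r\,\mathbb P(\nu>\lceil r\rceil)\le r\,\mathbb P(F_{n,r})+\mathbb E\nu'.$$

(c) By Wald's identity, repeating a rule $\tau$ on new runs gives $\mathbb E\sigma=c_\varnothing(\tau)/s_\varnothing(\tau)$. The infimum is therefore at most $T$.

Conversely, let $0<r<T$, so that $U_r(\varnothing)=0$. By (4), under any strategy, each step up to time $\sigma$ increases the sum of $U_r$ over all runs by at most 1 in expectation. This sum is at least $r$ at time $\sigma$. Thus $r\,\mathbb P(\sigma\le t)\le\mathbb E\min\{\sigma,t\}$ for every $t$, which implies $\mathbb E\sigma\ge r$. □
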